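# One Exponential Link Lets Closed-Form Message Passing Follow Any Vector Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational message passing is trusted because every update lowers a free energy. Lukashchuk et al. (2026a) extend it to a five-letter language whose exponential link $\gamma=e^z$ carries a Gaussian marginal on one edge and a Gamma marginal on the other. No distribution on the link has both marginals, so we ask what this runtime optimizes. In general it optimizes nothing, because the link transmits influence unequally in its two directions. We give a normalizable graph with one link on which, from an open set of initial states, no sequential schedule and no damping approaches a fixed point. We then show that one link suffices for the posterior means to follow any prescribed vector field to any accuracy, which is impossible without a link. With many links, finding an approximate fixed point is PPAD-hard. These results hold however sharp the link's input precision is. Only one choice of the Gamma mean restores descent.

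## 1 Introduction

An optimizer is a restricted kind of program. It may stop at a poor answer, but it cannot return to a state it has improved upon. Sequential variational message passing (VMP) is an optimizer in this sense, since it performs coordinate descent on a free energy (Winn and Bishop, 2005).

Lukashchuk et al. (2026a) propose a language of five factors in which every well-typed graph has closed-form updates, and they describe its runtime as optimizing the Bethe free energy. The one non-conjugate factor is the link $\gamma=e^z$. There the runtime projects twice, onto a Gaussian for $z$ and onto a Gamma for $\gamma$. The exponential of a Gaussian variable is never Gamma distributed, so the two form constraints together leave the Bethe problem without a feasible point.

This need not matter. Both projections can be very accurate, and the updates might descend some other objective. We therefore ask: *does the runtime have an objective, and if it does not, what can it do?*

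We recall the *runtime* (Section 2), compute the response of the *link* (Section 3), and use it to drive a *motor* (Section 4). Sections 5 and 6 turn the same effect into a programming device. Our contributions are the following.

1. A graph with six stochastic factors and one link traps every sequential schedule, with any damping, away from all fixed points (Theorem 1). Only one rule for the Gamma mean avoids this (Corollary 2).
2. The runtime on graphs with exactly one link approximates every continuous vector field, in every dimension (Theorem 2).
3. Finding a fixed point to constant accuracy is PPAD-hard (Theorem 3). Unless PPAD $\subseteq$ PLS, no local search method finds these fixed points, even one using different updates.

## 2 The Runtime

The alphabet consists of the equality node, the Gamma factor, and

$$
f_*(z\mid w,\phi,\tau)=\mathcal N(z\mid w^\top\phi,\tau^{-1}),\quad
f_{\mathcal N}(y\mid\mu,\tau)=\mathcal N(y\mid\mu,\tau^{-1}I),\quad
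f_{\exp}(\gamma\mid z)=\delta(\gamma-e^z).
$$

The first of these is the *softdot*. A graph is *proper* if its edges respect the Gaussian and Gamma types of the ports. We identify edges joined by equality nodes. We need the link only inside the word

$$
f_*(z\mid u,\phi,\tau)\;f_{\exp}(\gamma\mid z)\;f_*(y\mid w,\phi',\gamma), \tag{1}
$$

where $\phi,\phi',y,\tau$ are clamped. This is one observation of a regression model with mean $w^\top\phi'$ and log-precision near $u^\top\phi$. The variables $u$ and $w$ may coincide or be clamped. **Throughout, $\tau>0$ is fixed and arbitrary.**

**Definition 1 (Simple graph).** A proper graph is *simple* if no variable occupies two ports of one stochastic factor, and every link lies in a word (1) whose $z$ and $\gamma$ occur nowhere else. The remaining latent variables are *ordinary*. The graph is *normalizable* if the product of its factors has a finite integral $Z$.

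Integrating $z$ and $\gamma$ out of (1) leaves at most a constant times $e^{u^\top\phi/2}$, and Gaussian factors with clamped precision are bounded. A graph built from these parts is therefore normalizable whenever some of its linear Gaussian factors multiply to an integrable function of the ordinary variables. All our constructions meet this condition.

### 2.1 Updates

A *state* lists the natural parameters of all marginals, under full mean-field factorization at the stochastic factors. The target of an ordinary variable is the normalized product of its incoming VMP messages.

The link in (1) receives the messages $\mathcal N(z\mid\mu,\tau^{-1})$ and $\gamma^{1/2}e^{-b\gamma}$, where

$$
\mu=\phi^\top\mathbb E[u],\qquad b=\tfrac12\mathbb E[(w^\top\phi'-y)^2].
$$

For $j\in\{0,1\}$, put

$$
\pi_j(z)\propto\exp\!\big(-\tfrac\tau2(z-\mu)^2+(\tfrac12+j)z-be^z\big).
$$

The target for $q(z)$ is the Gaussian minimizing $\mathrm{KL}(q\,\|\,\pi_j)$. The target for $q(\gamma)$ is the Gamma minimizing the same divergence to the law of $e^z$ under $\pi_0$. These are the two local problems of Lukashchuk et al. (2026a, Section 4.3 and Appendix A.6). Their backward message includes a Jacobian, which gives $j=1$. The plain sum-product rule gives $j=0$. Our three theorems hold for both.

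An *update* with step size $t\in(0,1]$ moves one ordinary marginal, or both marginals of one link, a fraction $t$ of the way to the target in natural parameters. A link at its target is *current*. A *fixed point* is a state that no update changes.

### 2.2 Forces

Write $m$ and $\Sigma$ for the mean and covariance of a Gaussian marginal, and $v$ for a scalar variance. If the incoming messages multiply to $\exp(-\frac12x^\top Px+a^\top x)$, we call $F=a-Pm$ the *force* on $x$. The target has precision $P$ and mean $m+P^{-1}F$. Forces and precisions add over factors, and forces vanish at fixed points.

A softdot $f_*(y\mid w,x,\lambda)$ exerts

$$
F_y=\lambda(m_w^\top m_x-m_y),\qquad
F_w=\lambda\big(m_ym_x-(m_xm_x^\top+\Sigma_x)m_w\big), \tag{2}
$$

and symmetrically on $x$. It contributes precision $\lambda$ to $y$ and $\lambda(m_xm_x^\top+\Sigma_x)$ to $w$. A latent $\lambda$ is replaced by its mean. A normal factor $f_{\mathcal N}(w\mid x,\lambda)$ exerts $\lambda(m_x-m_w)$ on $w$.

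## 3 The Link

Each side of a current link has its own estimate of the precision. Define

$$
r=b\,\mathbb E_{q(z)}[e^z],\qquad \rho=b\,\mathbb E_{q(\gamma)}[\gamma],\qquad \theta=\mu+\log b+\tfrac1{2\tau}.
$$

**Lemma 1 (The two estimates differ).** *Both targets are unique and analytic in $(\mu,b)$, and $\tau(\mathbb E[z]-\mu)=\frac12+j-r$. Moreover:*

1. *$r$ and $\rho$ are positive increasing functions of $\theta$ alone. Both are at most $Ce^\theta$, and both are asymptotic to $\tau\theta$ as $\theta\to\infty$.*
2. *There is a $\theta_0$ with $r'(\theta_0)\ne\rho'(\theta_0)$ and $\rho(\theta_0)>2\rho'(\theta_0)$.*

The proof is in Appendix A.

Let $e=m_w^\top\phi'-y$ be the mean residual, so that $b=(e^2+\phi'^\top\Sigma_w\phi')/2$. By (2), the word (1) with a current link exerts

$$
F_u=\phi\,\big(\tfrac12+j-r(\theta)\big),\qquad F_w=-\phi'\,e\,\rho(\theta)/b. \tag{3}
$$

When $\Sigma_w=0$, the scalar coefficients of $\phi$ and $\phi'$ form the planar field

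$$
\Phi(\mu,e)=\Big(\tfrac12+j-r(\theta),\;-\frac{2\rho(\theta)}e\Big),\qquad \theta=\mu+\log\frac{e^2}2+\frac1{2\tau}.
$$

Choose $e_0$ so that $\theta=\theta_0$ at $(0,e_0)$. Write $\Phi^0=\Phi(0,e_0)$. The Jacobian there is

$$
J=\begin{pmatrix}-r'&-2r'/e_0\\-2\rho'/e_0&(2\rho-4\rho')/e_0^2\end{pmatrix}.
$$

The sign of $e_0$ is free, so by Lemma 1 we may arrange

$$
\chi:=J_{12}-J_{21}>0,\qquad J_{22}>0. \tag{4}
$$

A gradient field would have $\chi=0$. All three theorems come from amplifying this asymmetry.

For contrast, call the runtime *repaired* if $j=0$ and $q(\gamma)$ is always a Gamma with mean $\mathbb E_{q(z)}[e^z]$. The standard descent argument then applies.

**Proposition 1 (Descent).** *Run undamped updates on a normalizable simple graph. If the graph has no link, or the runtime is repaired, then the free energy never increases, and the increments of the ordinary Gaussian means tend to zero.*

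*Proof.* Substitute $\gamma=e^z$ in the product $f$ of the stochastic factors, and let $q$ be the product of the remaining marginals. Each update minimizes $\mathcal F=\mathbb E_q[\log q-\log f]\ge-\log Z$ over one marginal. An ordinary update lowers $\mathcal F$ by $\mathrm{KL}(q_{\rm old}\|q_{\rm new})$, so these divergences are summable.

Since $\mathrm{KL}(q\|f/Z)$ stays bounded, the iterates are tight, and their Gaussian covariances are bounded. The claim follows from $\mathrm{KL}(q_{\rm old}\|q_{\rm new})\ge\frac12\Delta m^\top\Sigma_{\rm new}^{-1}\Delta m$. ∎

## 4 The Motor

A small asymmetry matters when the rest of the model is indifferent to some motion. We use the rotation symmetry of the softdot.

Let $w\in\mathbb R^2$. Attach the word (1) with $u=w$, $\phi=(\eta,0)$, $\phi'=(0,\eta)$ and $y=-e_0$. Fix $\lambda$ such that $\Pi=\lambda I+(J+J^\top)/2$ is positive definite. Give $w$ a Gaussian prior with force $-\eta\Phi^0-\eta^2\Pi m_w$. This takes two softdots with clamped outputs, whose features are the eigenvectors of $\Pi$.

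Let $Q=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. If the link is current, $|m_w|\le2$ and $\Sigma_w\preceq I$, Taylor expansion of (3) shows that the word and the prior together exert

$$
F^0=\eta^2\big(-\lambda m_w+\tfrac\chi2Qm_w\big)+O(\eta^3).
$$

Fix $\eta$ so small that the residual stays away from zero and

$$
(Qm_w)^\top F^0\ge\eta^2\chi/16\qquad\text{whenever }\tfrac12\le|m_w|\le2. \tag{5}
$$

Finally add a variable $x\in\mathbb R^2$ and, for a small $\delta>0$, the factors

$$
f_{\mathcal N}(w\mid x,\delta^{-2})\;f_*(1\mid w,x,\delta^{-1}). \tag{6}
$$

Integrating $x$ out of (6) gives $\mathcal N(1\mid|w|^2,\delta+\delta^2|w|^2)$. The exact posterior of $w$ therefore concentrates on the unit circle as $\delta\to0$.

**Theorem 1 (No schedule and no damping help).** *For small $\delta$, this normalizable graph has a compact set $\mathcal S$ of states, with nonempty interior, such that every update with every step size maps $\mathcal S$ into itself, and $\mathcal S$ contains no fixed point.*

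*Proof.* Choose a compact convex set $E$ of valid natural parameters for the link, with nonempty interior, that contains all targets arising from $|m_w|\le2$ and $\Sigma_w\preceq I$. Let $\mathcal S$ consist of the states whose link parameters lie in $E$ and which satisfy

$$
\tfrac12\le|m_w|,|m_x|\le2,\qquad |m_w-m_x|\le7\delta,\qquad I\preceq\delta^2\Sigma_w^{-1},\ \delta^2\Sigma_x^{-1}\preceq(1+5\delta)I.
$$

*Invariance.* Link updates preserve $\mathcal S$ because $E$ is convex. Consider an update of $w$. The argument for $x$ is the same. On $\mathcal S$ the word and the prior contribute $O(1)$ to the natural parameters, so the target precision $P$ and mean $m^*$ satisfy

$$
\delta^2P=I+\delta m_xm_x^\top+O(\delta^2),\qquad \delta^2Pm^*=(1+\delta)m_x+O(\delta^2).
$$

The first error term is positive semidefinite. Hence $P$ obeys the precision bounds, and so does the damped precision $P_{\rm new}$.

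The new mean is $m_w+tP_{\rm new}^{-1}P(m^*-m_w)$. Here $P_{\rm new}^{-1}P=I+O(\delta)$ and $m^*-m_w=O(\delta)$, so the new mean equals $(1-t)m_w+t\hat m$ with

$$
\hat m=\big(1+\delta(1-|m_x|^2)\big)m_x+O(\delta^2).
$$

Thus $|\hat m-m_x|\le6\delta+O(\delta^2)\le7\delta$. The map $a\mapsto a+\delta(1-a^2)a$ sends $[\frac12,2]$ onto $[\frac12+\frac38\delta,\,2-6\delta]$, so $|\hat m|\le2$. The angle between $m_w$ and $m_x$ is $O(\delta)$. The component of $\hat m$ along $m_w$ is therefore at least $\frac12+\frac38\delta-O(\delta^2)\ge\frac12$. All three bounds pass to the convex combination.

*No fixed point.* At a fixed point the link is current and the total forces $F_w,F_x$ vanish. By antisymmetry, $(Qm)^\top m=0$ and $(Qm_w)^\top m_x+(Qm_x)^\top m_w=0$. By (2), only the covariance terms of (6) survive in

$$
(Qm_w)^\top F_w+(Qm_x)^\top F_x=(Qm_w)^\top F^0-\delta^{-1}\big[(Qm_w)^\top\Sigma_xm_w+(Qm_x)^\top\Sigma_wm_x\big].
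$$

By (5), the right side is at least $\eta^2\chi/16-8\delta>0$, a contradiction. ∎

**Corollary 1 (No objective).** *On this graph, no continuous function of the state can be strictly lowered from every non-fixed state by a finite sequence of updates. A run started in $\mathcal S$ does not converge if each of the three updates receives infinite total step size.*

*Proof.* For the first claim, minimize the function over $\mathcal S$. For the second, a limit would lie in $\mathcal S$ and so differ from its target in some natural parameter. The increments of that parameter would eventually have one sign and an infinite sum. ∎

One might hope to stop the motor with a more accurate rule on the $\gamma$ edge. A rule that does not depend on the units of $\gamma$ makes $b\,\mathbb E[\gamma]$ a function of $\theta$, and among such rules only the repair works.

**Corollary 2 (The repair is forced).** *Let $j=0$. Replace the Gamma projection by any rule, continuous in $(\mu,b)$, for which $b\,\mathbb E[\gamma]=\tilde\rho(\theta)$ is $C^2$ and vanishes as $\theta\to-\infty$. Then either $\mathbb E_{q(\gamma)}[\gamma]=\mathbb E_{q(z)}[e^z]$ identically, or Theorem 1 holds for this rule with suitable constants.*

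*Proof.* If $\tilde\rho\not\equiv r$, their derivatives differ somewhere, since both vanish at $-\infty$. Of the two inequalities in (4), the motor uses only $\chi>0$. ∎

## 5 Expressiveness

We now show that the runtime can follow any flow. In this section and the next, all ordinary variables are scalar Gaussians.

### 5.1 A one-way word

Three conjugate factors supply elementary forces on a variable $x$:

| Factor | Force on $x$ |
|---|---|
| $f_{\mathcal N}(x\mid0,\lambda)$ | $-\lambda m$ |
| $f_{\mathcal N}(x\mid cL,1/L)$ | $c-m/L$ |
| $f_*(cL\mid x,\tilde x,1/L)$ | $c\tilde m-m(\tilde m^2+\tilde v)/L$ |

The last acts symmetrically on $\tilde x$. As $L\to\infty$, these factors approximate $-\nabla V$ uniformly on bounded sets, for any quadratic polynomial $V$ whose coefficients of squares are nonnegative. Call such a $V$ *admissible*. We use them to cancel everything in the link's response except its asymmetry.

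**Lemma 2 (One-way word).** *For all $R,\varepsilon>0$ there are $\kappa>0$ and a word with one link and two ports $u,w$ as follows. If the link is current, $|m_u|,|m_w|\le R$ and $v_u,v_w\le1$, then its residual is nonzero and*

$$
|F_u-\kappa m_w|+|F_w|\le\varepsilon\kappa .
$$

*A mirror word does the same with $-\kappa m_w$.*

*Proof.* Take (1) with $\phi=\eta^3$, $\phi'=\eta^2$ and $y=-e_0$. The variance $v_w$ changes $b$ by $O(\eta^4)$, so (3) gives

$$
\begin{aligned}
F_u&=\eta^3\Phi_1^0+\eta^5J_{12}m_w+O(\eta^6),\\
F_w&=\eta^2\Phi_2^0+\eta^4J_{22}m_w+\eta^5J_{21}m_u+O(\eta^6).
\end{aligned}
$$

By (4), the polynomial

$$
V=\eta^3\Phi_1^0u+\eta^2\Phi_2^0w+\tfrac12\eta^4J_{22}w^2+\eta^5J_{21}uw
$$

is admissible. Add factors that exert $-\nabla V$ to within $\eta^6$. The total force is $(\eta^5\chi m_w,0)+O(\eta^6)$. Take $\kappa=\eta^5\chi$ with $\eta$ small. Substituting $-w$ for $w$ gives the mirror word. ∎

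### 5.2 From one word to any flow

Call $G:\mathbb R^N\to\mathbb R^N$ a *loop field* if $G_1=k(x_N-x_1)$ for some $k>0$, and $G_i=-\partial_iV_i(x_1,\dots,x_i)$ for $i\ge2$. Each $V_i$ must be admissible or equal to $\frac k2(x_i-x_lx_{l'})^2$ with $l<l'<i$. A loop field is thus feedforward apart from one scalar feedback.

For a graph, let $F(m)$ denote the force vector at zero variances with current links.

**Lemma 3 (Loop fields need one link).** *For every loop field $G$, compact $\mathcal K$ and $\zeta>0$, there are a normalizable simple graph with one link and a positive diagonal matrix $M$ such that $|M^{-1}F-G|\le\zeta$ on $\mathcal K$. The residual of the link is nonzero near $\mathcal K$.*

*Proof.* Let $\sigma$ be small. Attach a one-way word with $u=x_1$, $w=x_N$ and accuracy $\sigma^N$ on a neighborhood of $\mathcal K$, together with $f_{\mathcal N}(x_1\mid0,\kappa)$. Put $M_i=\kappa\sigma^{i-1}/k$.

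For each $i\ge2$, choose factors on $x_1,\dots,x_i$ whose force is within $\sigma$ of $-\nabla V_i$ on $\mathcal K$. The product potential is realized exactly by one softdot. Multiply the precisions in this group by $M_i$, which multiplies its force by $M_i$.

Earlier groups do not touch $x_i$. Later groups contribute $O(\sigma)$ to $F_i/M_i$, and the error of the word contributes at most $\sigma^N\kappa/M_N=k\sigma$. Hence $M^{-1}F=G+O(\sigma)$. A sufficiently weak normal prior on each variable ensures normalizability. ∎

To turn forces into velocities, give each $x_i$ a *leaf* $x_i'$ through the factor $f_{\mathcal N}(x_i'\mid x_i,M_i/h)$. Leaves do not change the exact posterior of $x$, but under mean-field updates they slow it down. A *sweep* updates the link, then $x_1,\dots,x_N$, then the leaves, all with step size $t$. Put $\Delta=th/(2-t)$.

**Lemma 4 (Sweeps are Euler steps).** *Add leaves to the graph of Lemma 3. Start from $q(x_i)=q(x_i')=\mathcal N(x_i^0,h/M_i)$ with a current link. After $n$ sweeps, let $m^n$ and $m'^n$ be the means of the variables and the leaves, and put $\xi^n=((1-t)m^n+m'^n)/(2-t)$. For small $h$, and as long as $\xi^0,\dots,\xi^n\in\mathcal K$,*

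$$
m^n=\xi^n+O(h),\qquad \xi^{n+1}=\xi^n+\Delta\big(M^{-1}F(\xi^n)+O(h)\big),
$$

*uniformly in $n$, $t$ and $x^0$.*

It remains to pass a $d$-dimensional field through one scalar feedback. The feedback drives a fast clock and carries the $d$ components on the clock's first $d$ harmonics. Derivatives of Lipschitz curves are understood almost everywhere.

**Lemma 5 (Multiplexing).** *Let $g$ be a polynomial vector field on $\mathbb R^d$ and let $R,\varepsilon>0$. There are a loop field $G$ with $d$ designated coordinates $X$, a compact $\mathcal K$ and $\zeta>0$, such that each $X^0$ with $|X^0|\le R$ extends to a point $x^0\in\mathcal K$ with the following property.*

*Suppose a Lipschitz curve starts at $x^0$ and satisfies $|\dot x-G(x)|\le\zeta$ until it leaves $\mathcal K$. Then it stays in $\mathcal K$ at least until $|X|$ exceeds $R+1$. Up to that time there is a Lipschitz curve $Y$ with $Y(0)=X^0$, $|X-Y|\le\varepsilon$ and $|\dot Y-g(Y)|\le\varepsilon$.*

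Lemmas 4 and 5 are proved in Appendix B. Together the three lemmas give the main result.

**Theorem 2 (Universal dynamics with one link).** *Let $g:\mathbb R^d\to\mathbb R^d$ be continuous and let $R,\varepsilon>0$. There are a normalizable simple graph with exactly one link, $d$ designated variables, and $h\in(0,\varepsilon)$ with the following property.*

*For every $|X^0|\le R$ there is an initial state such that, for every step size $t\in(0,1]$, the designated means $X^n$ after $n$ sweeps satisfy*

$$
|X^n-Y(n\Delta)|\le\varepsilon,\qquad Y(0)=X^0,\qquad |\dot Y-g(Y)|\le\varepsilon
$$

*for some Lipschitz curve $Y$, where $\Delta=th/(2-t)$. This holds up to and including the first sweep with $|X^n|>R$, and forever if there is none.*

*Proof.* Assume $\varepsilon\le1$. Approximate $g$ by a polynomial to within $\varepsilon/2$ on the ball of radius $R+2$. Apply Lemma 5 with accuracy $\varepsilon/2$, then Lemma 3 with accuracy $\zeta/2$, and add leaves.

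By Lemma 4, the polygon passing through $\xi^n$ at time $n\Delta$ satisfies $|\dot\xi-G(\xi)|\le\zeta/2+O(h)\le\zeta$ until it leaves $\mathcal K$. Its vertices are within $O(h)$ of the means, and its segments have length $O(h)$. Its $X$ coordinates therefore stay within radius $R+1$ through the sweeps in question, and Lemma 5 supplies $Y$. ∎

Suppose $g$ points strictly inward on the sphere of radius $R-1$, the start lies inside that sphere, and $\varepsilon$ is small. Then $Y$ cannot cross the sphere, so the conclusion holds for all time. This covers the Lorenz equations after a translation. Damping only rescales time.

One link is also necessary. Let $g$ have an attracting circular orbit, start on it, and take $t=1$. For small $\varepsilon$ the means in Theorem 2 then travel a fixed distance in a fixed number of sweeps, forever. Proposition 1 rules this out on a normalizable simple graph without links.

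## 6 The Fixed Points

Corollary 1 concerns the runtime's own updates. A different algorithm might still reach its fixed points by descending some objective. We now give evidence against this as well.

Call a list of means and variances for the ordinary variables an *$\varepsilon$-fixed point* if, with current links, no undamped update moves a mean or a variance by more than $\varepsilon$.

We reduce from PURE-CIRCUIT. An instance has nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ subject to two rules.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$, and both equal the input if the input lies in $\{0,1\}$.

Finding a solution is PPAD-complete, even when every node has total degree at most four in the graph joining inputs to outputs (Deligkas et al., 2022, Theorem 2.1 and Remark 2).

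**Theorem 3 (Hardness).** *Fix a rational $\tau>0$. There are a constant $\varepsilon_0>0$ and a family of normalizable simple graphs, each having a fixed point, on which finding an $\varepsilon_0$-fixed point is PPAD-hard. The graphs have bounded degree, and their clamped values come from a fixed finite set of rationals.*

*Proof.* **Gates.** Create one variable $x_i$ per node. Assign $\ell_i(m)=-m_a-m_{a'}-1$ to the output of a NOR gate with inputs $a,a'$. Assign $\ell_i(m)=m_a+\frac12$ and $\ell_{i'}(m)=m_a-\frac12$ to the outputs of a PURIFY gate with input $a$.

Use a one-way word or its mirror for each linear term, and one factor $f_{\mathcal N}(x_i\mid cL,1/L)$ for the constant. Each variable meets at most four words. By Lemma 2, we can choose constants independent of the instance so that these factors exert a force within $\kappa/10$ of $\kappa\ell_i(m)$, whenever $\|m\|_\infty\le2$ and all $v_i\le1$. By continuity the constants may be taken rational.

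**Walls.** Let $K$ be a large integer. Attach to each $x_i$ two words (1) with $u=x_i$, $\phi=\pm K$ and $w$ clamped to zero. Give both the same rational $y$, chosen so that $K'=-\log(y^2/2)-1/(2\tau)$ is within $1$ of $K$. Together they contribute precision $2\tau K^2$ and, by (3), the odd force

$$
\Omega(m)=Kr(-Km-K')-Kr(Km-K').
$$

Lemma 1 gives, as $K\to\infty$ and for some $c_0>0$,

$$
\Omega(m)\ge-o(1)\quad(m\le0.9),\qquad \Omega(m)\le-c_0K^2m\quad(m\ge1.1). \tag{7}
$$

Put $\varepsilon_0=K^{-3}$. Below, $C$ denotes constants independent of $K$ and of the instance. At an $\varepsilon_0$-fixed point we have $v_i\le1$ and $|F_i|\le\varepsilon_0P_i$.

**Confinement.** Suppose $m_i=\|m\|_\infty=:H\ge1.1$. The negative case is analogous. We claim that each gate factor contributes at most $CH$ to $F_i+\varepsilon_0P_i$.

This is clear for normal factors. A softdot from the table contributes $c\tilde m-(H-\varepsilon_0)(\tilde m^2+\tilde v)/L\le CH$.

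At a link in a gate, $\theta\le CH$, so $r,\rho\le CH$ by Lemma 1. This settles the case where $x_i$ is the port $u$. If $x_i$ is the port $w$, the contribution is at most $C(1+\sqrt b)\rho/b$, which is at most $CH$ when $b\ge1$. When $b<1$, the residual is bounded, so $H=m_i$ is bounded and hence so is $\mu$. Then $\rho/b\le Ce^\mu\le C$.

By (7), we obtain $0\le F_i+\varepsilon_0P_i\le CH-c_0K^2H$, which is false for large $K$. Thus $\|m\|_\infty<1.1$.

**Decoding.** Now $P_i\le2\tau K^2+C$, so $|F_i|\le\kappa/10$ for large $K$. If $\ell_i(m)\ge0.4$ and $m_i\le0.9$, then (7) gives $F_i\ge0.3\kappa-o(1)$, a contradiction. Hence $\ell_i\ge0.4$ forces $m_i>0.9$. Likewise $\ell_i\le-0.4$ forces $m_i<-0.9$.

Decode these two ranges as $1$ and $0$, and everything else as $\bot$. At a NOR gate, two zero inputs give $\ell_i>0.8$, and an input equal to one gives $\ell_i<-0.8$. At a PURIFY gate, one of $m_a\pm\frac12$ has absolute value at least $\frac12$. If $|m_a|>0.9$, both have the sign of $m_a$ and absolute value above $0.4$. The decoded assignment is therefore a solution.

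**Existence.** Consider the map $(m_i,v_i)\mapsto(m_i+F_i/P_i,\,1/P_i)$ with the means clipped to $[-2,2]$. It is a continuous self-map of $\prod_i([-2,2]\times[0,1])$, so Brouwer's theorem gives a fixed point. By (7), the force points strictly inward at $m_i=\pm2$. The clipping is thus inactive there, and we have a fixed point of the runtime. ∎

Suppose these graphs admitted a polynomial-time objective on states of polynomial bit length, with a polynomial-time move that strictly lowers it at every state that is not an $\varepsilon_0$-fixed point. The search problem would then lie in PLS, and Theorem 3 would give PPAD $\subseteq$ PLS. This inclusion is believed to be false. See Fearnley et al. (2021) for its connection with gradient descent.

## 7 Related Work

Oscillation in message passing is familiar, but it usually occurs in the presence of an objective. Fixed points of loopy belief propagation and of expectation propagation are stationary points of energy functions (Yedidia et al., 2005; Minka, 2001), and the Bethe energy can be descended by a double-loop method (Yuille, 2002). Parallel mean-field updates can oscillate where sequential ones converge (Plummer et al., 2020). Theorem 1 survives every sequential schedule and all damping, and Theorem 3 concerns the fixed-point equations themselves.

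The local projections studied here come from Lukashchuk et al. (2024, 2026a). Lukashchuk et al. (2026b) develop an edge-local stationarity condition for form-constrained edges. Our results describe what happens when such conditions are imposed with incompatible families at the two ends of a deterministic factor. The repair itself is standard: Raiko et al. (2007) keep a single Gaussian marginal on a log-precision, and Knowles and Minka (2011) treat non-conjugate factors under one variational bound. Corollary 2 adds that the repair is forced.

The universality theorem of Lukashchuk et al. (2026a) concerns the map from inputs to posterior means. Theorem 2 concerns the course of inference. Its closest relatives are the constructions of Smale (1976) for competing species and of Andrade et al. (2021) for learning in games. In those systems asymmetric interactions can be chosen freely. Here every interaction but one derives from a common potential.

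Several devices in the proofs are borrowed. Geometric weights make an energy-based network behave like a feedforward one in Xie and Seung (2003). Maass et al. (2007) simulate higher-order differential equations through feedback. Rotation along a symmetry under non-reciprocal forces is a theme of Fruchart et al. (2021). The last step of Lemma 5 is classical averaging.

## 8 Conclusion

Closed-form updates compose, but a common objective does not follow from local optimality. With two projections at the exponential link, one link makes the runtime dynamically universal, and many links make its fixed points PPAD-hard to find. Computing the Gamma mean from the Gaussian marginal restores descent and keeps every message type.

Our graphs are designed to amplify the mismatch. They use widely separated constants, and we assume that the projections are computed exactly. We do not claim that the forecasting experiments of Lukashchuk et al. (2026a) fail to converge. Whether their split-branch routers can oscillate at moderate parameter values remains open.

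## References

G. P. Andrade, R. Frongillo, and G. Piliouras. Learning in matrix games can be arbitrarily complex. *COLT*, 2021. arXiv:2103.03405.

A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. *FOCS*, 2022. arXiv:2209.15149.

J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *STOC*, 2021.

M. Fruchart, R. Hanai, P. B. Littlewood, and V. Vitelli. Non-reciprocal phase transitions. *Nature*, 592, 2021.

D. A. Knowles and T. Minka. Non-conjugate variational message passing for multinomial and binary regression. *NeurIPS*, 2011.

M. Lukashchuk, İ. Şenöz, and B. de Vries. Q-conjugate message passing for efficient Bayesian inference. *PGM*, 2024.

M. Lukashchuk, K. Yemets, W. M. Kouw, D. Bagaev, İ. Şenöz, J. Beck, and B. de Vries. Composing non-conjugate factor graphs with closed-form variational inference. *ProbNum*, 2026a. arXiv:2605.29467.

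M. Lukashchuk, K. Yemets, A. Ledbetter, and İ. Şenöz. Information geometry of message passing. 2026b. arXiv:2608.15922.

W. Maass, P. Joshi, and E. D. Sontag. Computational aspects of feedback in neural circuits. *PLoS Computational Biology*, 3, 2007.

T. Minka. Expectation propagation for approximate Bayesian inference. *UAI*, 2001.

S. Plummer, D. Pati, and A. Bhattacharya. Dynamics of coordinate ascent variational inference: A case study in 2D Ising models. 2020. arXiv:2007.06715.

T. Raiko, H. Valpola, M. Harva, and J. Karhunen. Building blocks for variational Bayesian learning of latent variable models. *JMLR*, 8, 2007.

S. Smale. On the differential equations of species in competition. *Journal of Mathematical Biology*, 3, 1976.

J. Winn and C. M. Bishop. Variational message passing. *JMLR*, 6, 2005.

X. Xie and H. S. Seung. Equivalence of backpropagation and contrastive Hebbian learning in a layered network. *Neural Computation*, 15, 2003.

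J. S. Yedidia, W. T. Freeman, and Y. Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Transactions on Information Theory*, 51, 2005.

A. L. Yuille. CCCP algorithms to minimize the Bethe and Kikuchi free energies: Convergent alternatives to belief propagation. *Neural Computation*, 14, 2002.

## A The Two Projections

This appendix proves Lemma 1.

**The $z$ edge.** Up to a constant, the divergence of $\mathcal N(m,v)$ from $\pi_j$ is

$$
\tfrac\tau2\big((m-\mu)^2+v\big)-(\tfrac12+j)m+be^{m+v/2}-\tfrac12\log v .
$$

This is strictly convex. It is stationary exactly when $m=\mu+(\frac12+j-r)/\tau$ and $v=1/(\tau+r)$, where $r=be^{m+v/2}$. Substituting gives

$$
\theta=\log r+\frac r\tau-\frac j\tau-\frac1{2(\tau+r)}. \tag{8}
$$

The right side has positive derivative and maps $(0,\infty)$ onto $\mathbb R$.

**The $\gamma$ edge.** Parametrize a Gamma law by its shape $\alpha$ and by $\ell=\mathbb E[\log\gamma]$. Let $\psi$ be the digamma function, and let $c(\alpha)=\log\alpha-\psi(\alpha)$, which is positive and decreasing. Then $\mathbb E[\gamma]=e^{\ell+c(\alpha)}$. The variable $\log\gamma$ has variance $\psi'(\alpha)$ and entropy $S(\alpha)=\log\Gamma(\alpha)+\alpha-\alpha\psi(\alpha)$, with $S'=\alpha c'$. Up to a constant, the divergence is

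$$
\tfrac\tau2\big((\ell-\mu)^2+\psi'(\alpha)\big)-\tfrac\ell2+be^{\ell+c(\alpha)}-S(\alpha).
$$

The quadratic in $\ell$ is coercive, and $\frac\tau2\psi'-S$ tends to infinity as $\alpha\to0$ and as $\alpha\to\infty$. A minimizer therefore exists. With $\rho=be^{\ell+c(\alpha)}$, stationarity reads

$$
\ell=\mu+\frac{\frac12-\rho}\tau,\qquad \rho=\alpha-\tau\Lambda(\alpha),\qquad \Lambda(\alpha)=\frac{-\psi''(\alpha)}{2(\psi'(\alpha)-1/\alpha)} .
$$

Recall that $\psi'(\alpha)=\int_0^\infty se^{-\alpha s}(1-e^{-s})^{-1}ds$. It follows that $\Lambda(\alpha)$ is the mean of

$$
k(s)=\frac{s^2}{2(s-1+e^{-s})}=\Big(2\int_0^1(1-x)e^{-sx}dx\Big)^{-1}
$$

under the density proportional to $e^{-\alpha s}(s-1+e^{-s})/(1-e^{-s})$. Since $k$ is increasing and exceeds $1$, we have $\Lambda>1$ and $\Lambda'=-\mathrm{Cov}(k(s),s)<0$.

Each $\rho>0$ thus determines a unique shape $\alpha(\rho)>\tau$, which is analytic and increasing in $\rho$. Substituting gives

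$$
\theta=\log\rho+\frac\rho\tau-c(\alpha(\rho)),\qquad \frac{d\theta}{d\rho}\ge\frac1\rho+\frac1\tau . \tag{9}
$$

Equations (8) and (9) prove uniqueness and analyticity. Both have the form $\theta=\log x+x/\tau+O(1)$, which gives part 1.

**The mismatch.** If $r\equiv\rho$, then $c(\alpha(x))-1/(2(\tau+x))$ equals the constant $j/\tau$. The standard expansions of $\psi$ and its derivatives give

$$
\Lambda(\alpha)=1+O(\alpha^{-1}),\qquad c(\alpha)=\frac1{2\alpha}+\frac1{12\alpha^2}+O(\alpha^{-4}).
$$

Hence $\alpha(x)=x+\tau+O(1/x)$ as $x\to\infty$, and

$$
c(\alpha(x))-\frac1{2(\tau+x)}=\frac1{12x^2}+O(x^{-3}),
$$

which is not constant. So $r\not\equiv\rho$.

Both functions vanish at $-\infty$, so $r'-\rho'$ is a nonzero analytic function and its zeros are isolated. By (9), $\rho'\le\rho/(1+\rho/\tau)<\rho/2$ once $\rho>\tau$. This proves part 2. ∎

## B From Sweeps to Flows

### B.1 Proof of Lemma 4

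Fix a compact neighborhood $\mathcal K'$ of $\mathcal K$ on which the residual is nonzero. Let $E$ be the convex hull of the link targets for means in $\mathcal K'$ and variances in $[0,1]$. It is a compact set of valid natural parameters.

Let $\tilde F_i$ and $p_i\ge0$ be the force and precision that $x_i$ receives from all factors except its leaf. They are bounded by some $C_1$ on $\mathcal K'\times[0,1]^N\times E$. Put $D_i=m_i-m_i'$ and $C_2=1+C_1/\min_iM_i$. We maintain three invariants by induction over updates:

- the link parameters lie in $E$;
- the leaf $x_i'$ has precision $M_i/h$, and $x_i$ has precision in $[M_i/h,\,M_i/h+C_1]$;
- $|D_i|\le C_2h$.

The first two are preserved by convexity. The target mean of $x_i$ is

$$
m_i'+\frac{\tilde F_i+p_iD_i}{M_i/h+p_i}=m_i'+\frac{h\tilde F_i}{M_i}+O(h^2).
$$

By the second invariant, the update moves the mean a fraction $t(1+O(h))$ of the way to this target. The new mean is therefore

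$$
m_i^+=m_i-tD_i+t\big(h\tilde F_i/M_i+O(h^2)\big). \tag{10}
$$

For small $h$ this gives $|m_i^+-m_i'|\le C_2h$. The leaf update $m_i'^+=m_i'+t(m_i^+-m_i')$ only shrinks the difference, so the third invariant holds. Throughout the sweep all means are within $O(h)$ of $\xi^n$, and hence in $\mathcal K'$. Combining the two updates,

$$
(1-t)m_i^++m_i'^+=(1-t)m_i+m_i'+t\big(h\tilde F_i/M_i+O(h^2)\big). \tag{11}
$$

In one sweep the means move by $O(th)$, by (10), and the variances move by $O(th^2)$. The link target is smooth in these quantities, so it moves by $O(th)$. The distance $d_n$ between the link and its target just after the $n$th link update thus obeys $d_{n+1}\le(1-t)(d_n+O(th))$. It starts at zero, so $d_n=O(h)$ uniformly in $t$.

The variances are also $O(h)$. Therefore $\tilde F_i=F_i(\xi^n)+O(h)$, and dividing (11) by $2-t$ completes the proof. ∎

### B.2 Proof of Lemma 5

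We choose $\omega$ large, then $\delta$ small, then $k$ large and $\zeta$ small.

**Construction.** Let $T_i$ be the Chebyshev polynomials. For $o\in\mathbb R^2$, put

$$
A(o)=\omega\big(-o_2+(1-|o|^2)o_1\big),\qquad B(o)=\sqrt2\,\big(T_1(o_1),\dots,T_d(o_1)\big)^\top .
$$

Define the polynomial encoder and decoder

$$
U(o,X)=A(o)+\delta B(o)^\top g(X),\qquad D(u,o)=B(o)\big(u-A(o)\big)/\delta .
$$

Then $D(U(o,X),o)=BB^\top g(X)$.

Write $U$ and $D$ as circuits whose gates are affine combinations or products of two distinct earlier values. A square is obtained by first making a copy. Order the coordinates as

$$
x_1=u,\quad o_1,\quad o_2,\quad\text{gates of }D,\quad X,\quad\text{gates of }U,
$$

with $x_N$ the output of $U$. Give each gate $x_i$ the velocity $k(\text{its affine or product expression}-x_i)$. Set $\dot u=k(x_N-u)$, $\dot o_1=u$ and $\dot o_2=\omega o_1$, and let $\dot X$ be the vector of output gates of $D$. This is a loop field.

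Call $u$ and the gates *fast*. Each has an exact value $x_i^*(o,X)$, obtained by evaluating the circuits with $u=U(o,X)$. Let

$$
\mathcal K=\{\,|o|\le2,\ |X|\le R+2,\ |x_i-x_i^*(o,X)|\le1\text{ for all fast }i\,\}.
$$

This set does not depend on $k$. Start at $o=(1,0)$ and $X=X^0$, with the fast coordinates exact. The estimates below hold until the curve leaves $\mathcal K$.

**The fast coordinates.** Take $\zeta\le1$. The velocities of $o$ and $X$ are bounded independently of $k$. List the fast coordinates as the gates of $U$, then $u$, then the gates of $D$. Each one's expression depends only on $(o,X)$ and on its predecessors in this list. The errors $\epsilon_i=x_i-x_i^*$ therefore satisfy

$$
|\dot\epsilon_i+k\epsilon_i|\le Ck\max_{l\text{ before }i}|\epsilon_l|+C,\qquad \epsilon_i(0)=0 .
$$

By induction along the list, $|\epsilon_i|\le C'/k$, with $C'$ independent of $k$ and of time. For $k$ large and $\zeta$ small we obtain

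$$
\dot o=\big(A(o),\,\omega o_1\big)+O(\delta),\qquad \dot X=B(o)B(o)^\top g(X)+O(\delta).
$$

From here on, the constants in $O(\delta)$ may depend on $\omega$, but not on $\delta$ or on time.

**The clock.** Let $\nu=(|o|^2-1)\exp(o_1o_2)$. Direct differentiation gives

$$
\dot\nu=-\omega\big(|o|^2+(|o|^2-1)o_1o_2\big)\nu+O(\delta).
$$

Near the unit circle the bracket is at least $\frac12$. Since $\nu(0)=0$, we have $|o|=1+O(\delta)$ throughout. The curve can therefore leave $\mathcal K$ only through $|X|=R+2$.

The polar angle $\vartheta$ of $o$ starts at zero and satisfies $\dot\vartheta=\omega+O(\delta)$. Also $B(o)=\beta(\vartheta)+O(\delta)$, where $\beta_i(\vartheta)=\sqrt2\cos(i\vartheta)$.

**Averaging.** The matrix $\beta\beta^\top$ has mean $I$ over a period, so $W(\vartheta)=\int_0^\vartheta(\beta\beta^\top-I)$ is bounded. Put

$$
Y=X-\omega^{-1}W(\vartheta)\,g(X).
$$

Then $Y(0)=X^0$ and $|X-Y|\le C/\omega$. Writing $g'$ for the Jacobian of $g$,

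$$
\dot Y=g(X)-\omega^{-1}W(\vartheta)\,g'(X)\dot X+O(\delta).
$$

Hence $|\dot Y-g(Y)|\le C/\omega+O(\delta)$, where $C$ depends only on $g$, $d$ and $R$. Choosing $\omega$ and then $\delta$ makes both errors at most $\varepsilon$. ∎
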